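\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\apex}{apex}
\DeclareMathOperator{\gain}{gain}

\title{\LARGE\bf Approximating Minimum Cost Source Selection for Structural Controllability of RLC Networks within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
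This paper studies the cheapest way to make an RLC network controllable when its graph is known, its component values are independent unknowns, and its sources must come from a priced list. Each candidate is driven separately, and is either a current source between two nodes or a voltage source in series with a branch. The usual approach keeps only the zero pattern of the state space model. It can accept sources that fail for all component values, and on general patterns it leads to a problem as hard to approximate as set cover. We work with the network itself and show that the logarithmic barrier disappears. First, we prove that a set of sources is feasible exactly when it spans two matroids and covers certain vertices of a tree. Using this, we give a polynomial time $(5/2+\epsilon)$-approximation for every RLC network, every list and every fixed $\epsilon>0$, and we show that the problem is APX-hard. For nonseparable networks we find an exact optimum in polynomial time, even with a general skew-symmetric interconnection and arbitrary known input vectors. We also find an exact optimum when the network has no inductor cutset and any two accessible nodes may be joined by a current source, at the sum of their prices.
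\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a physical network whose wiring is known and whose component values are not. A list of candidate inputs is given, each with a cost. We look for a cheapest sublist that makes the network controllable for almost all component values. Moothedath, Chaporkar and Belur \cite{MCB17} pose this question for RLC networks and use it to motivate constrained input selection. They then pass to the zero pattern $(\bar A,\bar B)$ of the model $\dot x=Ax+Bu$, in which all non-zero entries are independent \cite{Lin74}. The two examples below explain why we keep the physical model.

\subsection{RLC Network Example}
Connect $n$ capacitors and one resistor in a ring, and allow a current source across each capacitor. With the capacitor voltages as states,
\[
C_k\dot x_k=-\frac{x_1+\cdots+x_n}{R}+u_k,\qquad k=1,\ldots,n.
\]
The pattern $\bar A$ is full, so any one source makes the pattern structurally controllable. However, $A$ has rank one for all component values. Thus the circuit needs at least $n-1$ sources. Even an exact solution of the pattern problem may therefore leave the circuit uncontrollable.

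\subsection{Mechanical Network Example}
Consider a drive train of rotors and elastic shafts. The angular velocities $\omega$ and shaft torques $f$ satisfy
\[
J\dot\omega=-H^Tf+Bu,\qquad D\dot f=H\omega .
\]
The diagonal matrices $J$ and $D$ of inertias and compliances are uncertain. The gear ratios in $H$ and $B$ are known exactly, and one motor may act on many rotors. As in a circuit, the uncertainty lies in the components, while the interconnection is exact and conserves power.

For zero patterns, constrained input selection contains set cover \cite{PKA15}. Hence no sublogarithmic ratio is possible unless $P=NP$ \cite{DS14}. The algorithm of \cite{MCB17} has ratio $\Delta$, which is one more than the largest number of non-top linked strongly connected components touched by an input. A logarithmic ratio is obtained in \cite{MCB17b}, and irreducible patterns are solved exactly in \cite{PKP15}. Selection is also hard when the matrices are known numerically \cite{Ols14}, \cite{BJ26}. In that setting the greedy algorithm has a logarithmic ratio \cite{Ols14}. Running it at random component values gives the best earlier guarantee that we know for circuits.

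Testing a \emph{given} set of inputs under physical parametrizations is well understood. Criteria for linearly parametrized systems are given in \cite{CM76}, \cite{AH82}. Murota \cite{Mur87} gives a matroid criterion and a polynomial test for descriptor systems with both exact and uncertain coefficients. The roles of separability, capacitor cutsets and inductor loops in RLC networks are studied by Lu \cite{Lu12}. The criterion below belongs to this line of work, and we prove it directly in the form needed for optimization. Matroid intersection was used by Clark et al.\ \cite{CABP17} to choose input nodes of structured descriptor systems. To our knowledge, no constant factor approximation was known for circuits with prescribed source locations and costs.

Our results are the following. In all of them the component values are independent parameters.

\noindent$\bullet$ We show that a set of inputs is feasible if and only if it spans two linear matroids and meets every block that has a non-zero natural frequency (see Theorem~\ref{th:crit} and Corollary~\ref{cor:rlc}).

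\noindent$\bullet$ We give a $(5/2+\epsilon)$-approximation for all RLC networks, with arbitrary lists of separately driven two-terminal sources and arbitrary costs (see Theorem~\ref{th:main}). This is our main result. Its covering step adapts the local search of Traub and Zenklusen \cite{TZ21}, \cite{TZ22} from the edges of a tree to its vertices.

\noindent$\bullet$ We show that the RLC problem is APX-hard. We also show that the logarithmic barrier returns if one input may drive an arbitrary set of blocks (see Theorem~\ref{th:hard}).

\noindent$\bullet$ We solve the problem exactly whenever each input meets at most one block. This covers every nonseparable passive network of the form \eqref{eq:inter}--\eqref{eq:law}, with any known input matrix (see Theorem~\ref{th:exact}).

\noindent$\bullet$ We solve the problem exactly for RLC networks without inductor cutsets, separable or not, when any two accessible nodes may be joined at the sum of their prices. For unrestricted locations this gives a formula for the minimum number of sources (see Theorem~\ref{th:terminal} and Corollary~\ref{cor:formula}).

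Section~\ref{sec:problem} states the problem and Section~\ref{sec:graph} collects the graph theoretic tools. Section~\ref{sec:crit} proves the controllability criterion. Section~\ref{sec:exact} contains the exact algorithm and the hardness results, and Section~\ref{sec:approx} the approximation algorithm. Section~\ref{sec:cases} treats special cases and Section~\ref{sec:conclu} concludes.

\section{Problem Formulation}\label{sec:problem}
A \emph{passive network} has a set $E=E_+\cup E_0\cup E_-$ of $N$ components. Component $e$ has two variables $\alpha_e,\beta_e$ and an unknown value $\theta_e>0$. The interconnection is
\begin{equation}\label{eq:inter}
\alpha=S\beta+Bu,\qquad S^T=-S,
\end{equation}
where $S\in\R^{N\times N}$ and $B\in\R^{N\times m}$ are known. The component laws are
\begin{equation}\label{eq:law}
\begin{aligned}
\alpha_e&=\theta_e\dot\beta_e &&\text{for } e\in E_+,\\
\alpha_e&=\theta_e\beta_e &&\text{for } e\in E_0,\\
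\dot\alpha_e&=\theta_e\beta_e &&\text{for } e\in E_-.
\end{aligned}
\end{equation}
The \emph{state} $x$ consists of $x_e=\beta_e$ for $e\in E_+$ and $x_e=\alpha_e$ for $e\in E_-$. Equation \eqref{eq:inter} is the hybrid description of a lossless interconnection, which may contain wires, gears, ideal transformers and gyrators. Selecting $W\subseteq\{1,\ldots,m\}$ means setting $u_j=0$ for $j\notin W$. We write $B_W$ for the selected columns.

\begin{defn}\label{def:cont}
The network is controllable by $W$ at $\theta$ if, for any two vectors $x^0,x^1$, some smooth solution of \eqref{eq:inter}--\eqref{eq:law} on a finite interval starts in state $x^0$ and ends in state $x^1$. If this holds for some $\theta>0$, the network is structurally controllable by $W$, and we call $W$ \underline{feasible}.
\end{defn}

Theorem~\ref{th:crit} will show that a feasible set works for almost all $\theta>0$. Input $j$ has cost $p(j)\geqslant0$, and $p(W)=\sum_{j\in W}p(j)$. We assume that the full list is feasible. In algorithmic statements all data are rational.

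\begin{prob}\label{prob:main}
Find a feasible set $W$ that minimizes $p(W)$.
\end{prob}

The minimum is denoted by $p^\star$.

An \emph{RLC network} is a connected multigraph $G=(V,E)$ without self-loops, whose oriented branches are resistors, inductors and capacitors. Each input $j$ is either a current source between distinct nodes $a_j,b_j$, or a voltage source in series with a branch $e_j$. Let $v_e$ and $i_e$ be the voltage and current of component $e$. For a potential $\phi:V\to\R$, let $\partial\phi_e$ be its drop along $e$. Kirchhoff's laws state that
\begin{align}
\sum_e \partial\phi_e\, i_e&=\sum_{j\ \text{current}}\big(\phi(a_j)-\phi(b_j)\big)u_j,\label{eq:kcl}\\
\sum_e q_e v_e&=\sum_{j\ \text{voltage}}q_{e_j}u_j\label{eq:kvl}
\end{align}
for every potential $\phi$ and every circulation $q$ of $G$.

Fix a spanning tree. Let $\alpha$ consist of the tree currents and cotree voltages, and $\beta$ of the tree voltages and cotree currents. The fundamental cutset and loop equations then have the form \eqref{eq:inter}. Here $S_{ef}\ne0$ exactly when one of $e,f$ is a tree branch on the fundamental loop of the other. The component laws have the form \eqref{eq:law}, where $\theta_e$ is the component value or its reciprocal. The state consists of all capacitor voltages and inductor currents. Thus Definition~\ref{def:cont} is the notion of controllability described for circuits in \cite{MCB17}.

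A \emph{capacitor loop} or \emph{capacitor cutset} is a cycle or cutset of $G$ made only of capacitors, and similarly for inductors. A model $\dot x=Ax+Bu$ with the above state presupposes that there is no capacitor loop and no inductor cutset. We allow both unless stated otherwise.

\section{Graph Theoretic Preliminaries}\label{sec:graph}
Join components $e$ and $f$ if $S_{ef}\neq0$. The connected components of the resulting graph on $E$ are the \emph{blocks} of the network. The network is \emph{nonseparable} if it has one block. Input $j$ \emph{meets} block $K$ if $B_{ej}\ne0$ for some $e\in K$.

Write $S_U$ for the principal submatrix of $S$ on $U$. For a block $K$, define
\begin{equation}\label{eq:chi}
\chi_K(y)=\det(\diag(y)+S_K)=\sum_{U\subseteq K}\det S_U\prod_{e\in K\setminus U}y_e .
\end{equation}
All coefficients are non-negative because $S$ is skew-symmetric. Let $d_e=1,0,-1$ for $e\in E_+,E_0,E_-$ respectively, and put $y_e(\theta,\lambda)=\theta_e\lambda^{d_e}$. Then $\chi_K(y(\theta,\lambda))$ is a non-zero Laurent polynomial in $\lambda$, and its set of exponents is the same for all $\theta>0$.

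\begin{defn}
A block is \underline{dynamic} if this Laurent polynomial has more than one term.
\end{defn}

Thus, for every $\theta>0$, the polynomial has a non-zero complex root if and only if $K$ is dynamic. We can test this in polynomial time by setting all $\theta_e=1$.

We call a block of an RLC network \emph{mixed} if it contains at least two of the three kinds of component.

\begin{lem}\label{lem:blocks}
The blocks of an RLC network are the 2-connected components and the bridges of $G$. A block is dynamic if and only if it is mixed.
\end{lem}
\begin{proof}
If $S_{ef}\neq0$, then $e$ and $f$ lie on a common cycle. Conversely, each fundamental loop lies in one block, and these loops span the circulations. So the restriction of a circulation to a block is a circulation, and hence each cycle lies in one block. This proves the first statement.

Let $\lambda\ne0$. Transposing the matrix in \eqref{eq:chi} shows that $\chi_K(y(\theta,\lambda))=0$ exactly when the block, without sources, has a non-zero solution proportional to $e^{\lambda t}$. By nodal analysis and the matrix-tree theorem, this happens exactly when $\sum_F\prod_{e\in F}Y_e(\lambda)=0$. Here $F$ ranges over the spanning trees of $K$, and the admittance $Y_e$ is a positive multiple of $\lambda$, $1$ or $\lambda^{-1}$, according to the kind of $e$. If $K$ is not mixed, the sum is a monomial. Otherwise two branches of different kinds lie on a common cycle. Then two spanning trees differ by exchanging these branches, and they contribute different exponents.
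\end{proof}

The \emph{block tree} $\T$ of an RLC network has one vertex for each node and one for each block. A node is adjacent to the blocks that contain it. For a current source $j$, let $P_j$ be the vertex set of the path from $a_j$ to $b_j$ in $\T$. For a voltage source, let $P_j$ consist of the block containing $e_j$. We say that $j$ \emph{covers} the vertices of $P_j$.

The columns of a matrix form a matroid. A set of columns is \emph{spanning} if it has the rank of the whole matrix. This holds exactly when its complement is independent in the dual matroid. We use the following classical result.

\begin{prop}[\cite{Edm70}, \cite{Fra81}]\label{prop:mi}
Given two matroids on the same set, with polynomial time independence tests, a maximum weight common independent set can be found in polynomial time.
\end{prop}

\section{Structural Controllability of Passive Networks}\label{sec:crit}
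In this section we remove the unknown values from Problem~\ref{prob:main}. Define two subspaces of $\R^E$:
\begin{align*}
\Z_+&=\{w:\operatorname{supp}w\subseteq E_+,\ \operatorname{supp}Sw\subseteq E_-\},\\
\Z_-&=\{w:\operatorname{supp}w\subseteq E_-,\ \operatorname{supp}Sw\subseteq E_+\}.
\end{align*}
They describe, respectively, the conserved quantities and the state constraints of the undriven network. Neither depends on $\theta$. Consider the following conditions on $W$.

\noindent(C1) No non-zero $w\in\Z_+\cup\Z_-$ satisfies $B_W^Tw=0$.

\noindent(C2) Every dynamic block is met by an input of $W$.

\begin{lem}\label{lem:pbh}
Let $\theta>0$. The network is controllable by $W$ at $\theta$ if and only if (C1) holds and, for every $\lambda\in\C\setminus\{0\}$, the equations
\begin{equation}\label{eq:mode}
\big(\diag(y(\theta,\lambda))+S\big)w=0,\qquad B_W^Tw=0
\end{equation}
have no non-zero complex solution.
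\end{lem}
\begin{proof}
Let $z$ collect $\dot x$, the variables $\beta_e$ for $e\in E_0$, and the selected inputs. Substituting \eqref{eq:law} in \eqref{eq:inter} gives
\[
F_1x+F_2z=0,\qquad \dot x=Hz,
\]
where $H$ is a coordinate projection. The combination $w^T(F_1x+F_2z)$ equals
\begin{equation}\label{eq:form}
\begin{split}
&\sum_{e\in E_+}\big(\theta_ew_e\dot x_e+(Sw)_ex_e\big)\\
&+\sum_{e\in E_-}\big(\theta_e^{-1}(Sw)_e\dot x_e+w_ex_e\big)\\
&+\sum_{e\in E_0}\big(\theta_ew_e+(Sw)_e\big)\beta_e-w^TB_Wu .
\end{split}
\end{equation}

We use the following observation twice. Suppose $w$ is real, $w_e(Sw)_e=0$ outside $E_0$, and $(Sw)_e=-\theta_ew_e$ on $E_0$. Then $0=w^TSw=-\sum_{e\in E_0}\theta_ew_e^2$. So $w$ and $Sw$ both vanish on $E_0$.

By \eqref{eq:form} and the observation, $w^TF_2=0$ if and only if $w\in\Z_-$ and $B_W^Tw=0$. A non-zero such $w$ imposes a non-trivial linear equation on $x$. In that case (C1) and controllability both fail. Hence we may assume that $F_2$ has full row rank.

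Let $F_2^\dagger$ be a right inverse of $F_2$, and let the columns of $F_3$ span $\ker F_2$. The state trajectories are those of
\[
\dot x=-HF_2^\dagger F_1x+HF_3\eta
\]
with a free input $\eta$. By the Popov--Belevitch--Hautus test \cite{Kai80}, this system is uncontrollable exactly when some form $\xi^T(Hz-\lambda x)$, with $\xi\ne0$, vanishes whenever $F_1x+F_2z=0$. This means that the form equals \eqref{eq:form} for some complex $w$. Since $w^TF_2=\xi^TH$, we have $\xi\ne0$ if and only if $w\ne0$. Comparing coefficients, the condition on $w$ is $B_W^Tw=0$ together with
\begin{equation}\label{eq:cases}
\begin{aligned}
(Sw)_e+\lambda\theta_ew_e&=0&&\text{on }E_+,\\
(Sw)_e+\theta_ew_e&=0&&\text{on }E_0,\\
\lambda(Sw)_e+\theta_ew_e&=0&&\text{on }E_-.
\end{aligned}
\end{equation}
For $\lambda\ne0$ this is \eqref{eq:mode}. For $\lambda=0$ the equations are real, and by the observation their real solutions form $\Z_+$.
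\end{proof}

The next lemma says that any non-zero input vector reaches a typical mode of a block.

\begin{lem}\label{lem:excite}
Let $K$ be a block and $0\neq b\in\R^K$. Let $X_K$ be the set of $y\in\C^K$ for which some $w\ne0$ satisfies $(\diag(y)+S_K)w=0$ and $b^Tw=0$. Then $X_K$ is an algebraic set that is empty or has codimension at least two.
\end{lem}
\begin{proof}
The set $X_K$ is defined by the vanishing of minors, and it lies in the hypersurface $\chi_K=0$. It suffices to show that this hypersurface is irreducible and is not equal to $X_K$.

The polynomial $\chi_K$ has degree one in each variable. So a non-trivial factorization partitions the variables into non-empty sets $K_1$ and $K_2$. Scale each factor so that the product of all its variables has coefficient one. By \eqref{eq:chi}, the monomial that omits only $y_e$ has coefficient $S_{ee}=0$. The same then holds in the factor containing $y_e$. For $e\in K_1$ and $f\in K_2$, the monomial of $\chi_K$ that omits only $y_e$ and $y_f$ therefore has coefficient zero. By \eqref{eq:chi} this coefficient is $S_{ef}^2$. This contradicts the connectedness of $K$. Hence $\chi_K$ is irreducible.

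Each $\partial\chi_K/\partial y_e$ is a non-zero polynomial of smaller degree than $\chi_K$. By irreducibility, $\chi_K$ has a zero $y^0$ at which none of these derivatives vanishes. The derivatives are the principal minors of order $|K|-1$. Thus the kernel of $\diag(y^0)+S_K$ is a line, spanned by a vector $w^0$ with no zero entry.

For $w$ near $w^0$, put $y_e=-(S_Kw)_e/w_e$. Then $y$ is near $y^0$, and $w$ lies in the kernel of $\diag(y)+S_K$. The minors remain non-zero, so $w$ spans this kernel. Choosing $w$ with $b^Tw\ne0$ gives a zero of $\chi_K$ outside $X_K$.
\end{proof}

\begin{theorem}\label{th:crit}
In a passive network, $W$ is feasible if and only if (C1) and (C2) hold. In that case the network is controllable by $W$ for all $\theta>0$ outside the zero set of a non-zero polynomial.
\end{theorem}
\begin{proof}
{\bf Only if part:} Condition (C1) is necessary by Lemma~\ref{lem:pbh}. Suppose that $W$ does not meet a dynamic block $K$. For every $\theta>0$, there is $\lambda\ne0$ with $\chi_K(y(\theta,\lambda))=0$. A corresponding kernel vector, extended by zeros, solves \eqref{eq:mode}.

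{\bf If part:} For each dynamic block $K$, choose an input of $W$ that meets it. Let $X_K$ be the set of Lemma~\ref{lem:excite} for the restriction of this column to $K$. Let $X\subseteq\C^E$ be the union of the sets $\{y:y|_K\in X_K\}$ and $\{y:\chi_K(y)=\chi_{K'}(y)=0\}$, where $K$ and $K'$ range over dynamic blocks and $K\neq K'$. Different blocks have disjoint variables. Hence $X$ is empty or has dimension at most $N-2$.

Suppose that \eqref{eq:mode} has a solution $w\ne0$ for some $\theta>0$ and $\lambda\ne0$. Every block $K$ on which $w$ is non-zero satisfies $\chi_K(y(\theta,\lambda))=0$, and so is dynamic. Whether there is one such block or several, we get $y(\theta,\lambda)\in X$. Thus $\theta$ lies in the image of $X\times(\C\setminus\{0\})$ under the map $(y,\lambda)\mapsto(y_e\lambda^{-d_e})_e$. This image has dimension at most $N-1$, so a non-zero polynomial vanishes on it. Lemma~\ref{lem:pbh} gives controllability at every $\theta>0$ where this polynomial does not vanish.
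\end{proof}

For circuits, both conditions can be read from the graph.

\begin{cor}\label{cor:rlc}
In an RLC network, $W$ is feasible if and only if the following hold.

\noindent(i) The resistors, inductors and selected current sources form a connected graph on $V$.

\noindent(ii) The resistors, capacitors and selected current sources form a connected graph on $V$.

\noindent(iii) Every capacitor loop and every inductor loop contains a selected voltage source.

\noindent(iv) Every mixed block is covered by a selected source.

\noindent Moreover, (i)--(iii) together are equivalent to (C1).
\end{cor}
\begin{proof}
The combinations $w^T(\alpha-S\beta)=w^TBu$ of \eqref{eq:inter} are the sums of an equation \eqref{eq:kcl} and an equation \eqref{eq:kvl}. This identifies $w$ with a pair $(\phi,q)$, where $\phi$ is taken modulo constants. The equation $B_W^Tw=0$ says that $\phi(a_j)=\phi(b_j)$ for the selected current sources, and $q_{e_j}=0$ for the selected voltage sources.

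We have $w\in\Z_+$ exactly when the left side involves only capacitor currents and inductor voltages. This means that $\partial\phi$ is supported on capacitors and $q$ on inductors. Similarly, $w\in\Z_-$ exactly when $\partial\phi$ is supported on inductors and $q$ on capacitors. Hence (C1) is equivalent to (i)--(iii).

The vector $w$ is supported on a block $K$ exactly when $\partial\phi$ and $q$ are. So a current source meets $K$ if and only if deleting the branches of $K$ separates its terminals, that is, $K\in P_j$. A voltage source meets $K$ if and only if $e_j$ lies on a cycle of $K$. A mixed block is not a bridge, so for a mixed block this also means $K\in P_j$. By Lemma~\ref{lem:blocks}, (C2) is equivalent to (iv).
\end{proof}

\section{Input Selection as a Matroid Intersection Problem}\label{sec:exact}
Let the columns of $Z_+$ and $Z_-$ be bases of $\Z_+$ and $\Z_-$. Let $\M_+$ and $\M_-$ be the column matroids of $Z_+^TB$ and $Z_-^TB$.

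\begin{lem}\label{lem:span}
A minimum cost set satisfying (C1) can be found in polynomial time.
\end{lem}
\begin{proof}
The two matrices are found by Gaussian elimination. They have full row rank because the full list is feasible. So (C1) says that $W$ is spanning in both $\M_+$ and $\M_-$. Equivalently, the complement of $W$ is independent in both dual matroids. Apply Proposition~\ref{prop:mi} to the duals, with weights $p$.
\end{proof}

\begin{theorem}\label{th:exact}
If each input of a passive network meets at most one block, then Problem~\ref{prob:main} can be solved exactly in polynomial time. In particular, this holds for

\noindent(a) every nonseparable passive network, with any $B$, and

\noindent(b) every RLC network in which the two terminals of each candidate current source lie in a common block.
\end{theorem}
\begin{proof}
Since $S$ is block diagonal, $\Z_+$ and $\Z_-$ are the direct sums of their restrictions to the blocks. By the hypothesis, (C1) and (C2) split into separate conditions for the blocks, on disjoint sets of inputs. So we may treat one block $K$, with the inputs that meet it.

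If one of the two restricted subspaces is non-zero, then (C1) forces a non-empty selection. Thus (C1) implies (C2), and Lemma~\ref{lem:span} gives an optimum. If both are zero, take a cheapest input when $K$ is dynamic, and no input otherwise.
\end{proof}

Case (b) includes every list of sources placed across or in series with single components. The next result shows what changes when inputs join different blocks. In \emph{weighted tree augmentation}, we are given a tree and priced pairs of its vertices. We seek a cheapest set of pairs whose tree paths contain all edges. This problem is APX-hard \cite{KKL04}.

\begin{theorem}\label{th:hard}
(a) Problem~\ref{prob:main} is APX-hard for RLC networks, even without inductors, capacitor loops or capacitor cutsets.

\noindent(b) For passive networks with arbitrary $B$ and $h$ blocks, it is NP-hard to approximate within $(1-\epsilon)\ln h$, for every fixed $\epsilon>0$.
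\end{theorem}
\begin{proof}
(a) In an instance of tree augmentation, replace each tree edge by a resistor and a capacitor in parallel. Make each priced pair a candidate current source. Conditions (i)--(iii) hold for every $W$. The mixed blocks correspond to the tree edges, so (iv) is the augmentation constraint. Feasible sets and costs are unchanged.

(b) Given a set cover instance with $h$ elements, take one such block for each element. For each set, take an input that injects its current into the blocks of all its elements. By Theorem~\ref{th:crit}, the feasible sets are the set covers. Set cover is NP-hard to approximate within $(1-\epsilon)\ln h$ \cite{DS14}.
\end{proof}

\section{Approximation Algorithm for RLC Networks}\label{sec:approx}
Our algorithm has two stages. The first satisfies (i)--(iii) at minimum cost. The second covers the remaining mixed blocks. The second stage is easier than general set cover because the blocks met by a source lie on a path of $\T$. It also differs from tree augmentation, since a block may be crossed through any two of its neighbours. The potential and the decomposition below follow Traub and Zenklusen \cite{TZ21}, \cite{TZ22}. We prove the versions needed for covering vertices.

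For every vertex of $\T$ that need not be covered, add a one-vertex path of cost zero. The task is then to cover \emph{all} vertices of $\T$ using priced paths $P_1,\ldots,P_M$. Let $c^\star$ be the minimum cost. By scaling, we assume that the costs are integers.

Root $\T$ at any vertex. Every vertex counts as its own ancestor. A path is \emph{vertical} if it runs from a vertex, called its \emph{top}, to a descendant. The highest vertex of $P_j$ is $\apex(j)$. Split each $P_j$ into at most two disjoint vertical paths, called its \emph{arms}.

\begin{defn}
A \underline{configuration} $\Q$ is a partition of the vertices of $\T$ into vertical paths, called legs. Each leg $Q$ has an owner $j$ with $Q\subseteq P_j$, and each $j$ owns $n_j\leqslant2$ legs.
\end{defn}

Any cover by vertical paths, with at most two per owner, can be \emph{trimmed} to a configuration. Order the paths by non-decreasing depth of their tops, and delete from each the vertices of earlier paths. An earlier path meets a later one in an initial segment of the later one. So what remains of each path is vertical or empty, and we discard the empty ones.

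The owners in a configuration cover $\T$. Define its cost and potential by
\[
p(\Q)=\sum_{n_j\geqslant1}p(j),\qquad
\Phi(\Q)=\sum_{n_j=1}p(j)+\frac32\sum_{n_j=2}p(j).
\]
A leg $Q$ with owner $j$ has weight $\omega(Q)=p(j)/n_j$. The weights sum to $p(\Q)$. For a set $X$ of paths, with union $P(X)$, define
\[
\gain(X)=\sum_{Q\in\Q:\,Q\subseteq P(X)}\omega(Q)-\frac32\,p(X).
\]
To \emph{apply} $X$, delete all legs contained in $P(X)$, insert the arms of the members of $X$, and trim. We call $X$ \emph{$d$-thin} if every vertex lies on at most $d$ of its members. The procedure is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Pseudo code for source selection in an RLC network}\label{alg:main}
\textbf{Input:} RLC network, candidate sources, costs $p$, and $\epsilon>0$
\begin{algorithmic}[1]
\State $W_1\gets$ a cheapest set satisfying (i)--(iii)
\State Let $\mathcal R$ be the set of mixed blocks not covered by $W_1$
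\State Add a free one-vertex path at each vertex of $\T$ outside $\mathcal R$
\State $k\gets\lceil2+3/\epsilon\rceil$
\State Obtain $\Q$ by trimming the arms of all $M$ paths
\While{some $2k$-thin $X$ has $\gain(X)>p(\Q)/(kM)$}
\State Apply $X$ to $\Q$
\EndWhile
\State $W_2\gets$ the sources that own a leg of $\Q$
\end{algorithmic}
\textbf{Output:} $W_1\cup W_2$
\end{algorithm}

\begin{lem}\label{lem:move}
Applying $X$ gives a configuration and lowers $\Phi$ by at least $\gain(X)$. For fixed $d$, a $d$-thin set of maximum gain can be found in polynomial time.
\end{lem}
\begin{proof}
Deleting one of the two legs of $j$ lowers $\Phi$ by $p(j)/2$. Deleting all its legs lowers $\Phi$ by at least $p(j)$. So the deletions lower $\Phi$ by at least the deleted weight. The members of $X$ lose all their old legs. Inserting their arms therefore respects the bound of two legs, and adds at most $\frac32p(X)$. Trimming does not raise $\Phi$.

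A $d$-thin set is specified by choosing, for each vertex $v$, the set $X_v$ of at most $d$ members through $v$. The only constraint is that, for adjacent $v,v'$, the sets $X_v$ and $X_{v'}$ agree on the paths containing both vertices. Give $v$ also a bit $\sigma_v$, which says that $v$ and all lower vertices of its leg are covered. This bit is determined by $X_v$ and by the bit of the child that continues the leg, if there is one. Charge $\frac32p(j)$ at $\apex(j)$, and credit $\sigma_v\omega(Q)$ at the top $v$ of each leg $Q$. The gain is now a sum of terms at single vertices, and every constraint joins a vertex to one child. Each vertex has $M^{O(d)}$ states, so dynamic programming from the leaves finds the maximum.
\end{proof}

The next lemma supplies a good move whenever the configuration is expensive.

\begin{lem}\label{lem:decomp}
Let $\Q$ be a configuration, let the set $O$ of paths cover $\T$, and let $k\geqslant1$ be an integer. Then $O$ has a partition into $2k$-thin parts such that the legs not covered by a single part have total weight at most $p(\Q)/k$.
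\end{lem}
\begin{proof}
Call the leg containing $\apex(j)$ the \emph{home} of $j$. Let $t(Q)$ be the top of a leg $Q$. If $P_j$ meets $Q$, the intersection is an interval of $Q$. If the home of $j$ is $Q$, this interval starts at $\apex(j)$. Otherwise it starts at $t(Q)$, and $\apex(j)$ is a proper ancestor of $t(Q)$.

For each leg $Q$, choose a subset $O_Q\subseteq O$ covering $Q$ whose highest apex is as low as possible. Subject to this, take $O_Q$ minimal under inclusion. In a minimal interval cover, no interval contains another, each vertex lies in at most two intervals, and only one interval contains $t(Q)$. Hence at most one member of $O_Q$ has a home other than $Q$. Call this member $g(Q)$ if it exists, and let $N_Q$ be the set of the other members.

Partition $O$ into \emph{groups}: the non-empty sets $N_Q$, and a singleton for each path that belongs to no $N_Q$. All members of a group have the same home. If $N_Q\neq\emptyset$ and $g(Q)$ exists, let the group containing $g(Q)$ be the \emph{parent} of $N_Q$. The top of the parent's home is a proper ancestor of $t(Q)$. Thus the groups form a rooted forest. We establish three facts.

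{\bf Fact 1:} \emph{Two groups in the same tree of the forest have different homes.} If two groups have the same home, one of them is an added singleton, and hence a root. The proper descendants of a root have other homes.

{\bf Fact 2:} \emph{Suppose $g(Q)$ exists, $j\in N_Q$, $j'\in O$, $P_j\cap P_{j'}\neq\emptyset$, and $\apex(j')$ is a proper ancestor of $t(Q)$. Then $\apex(g(Q))\in P_{j'}$.} A common vertex of the two paths is a descendant of $\apex(j)$. So $P_{j'}$ contains the vertical path from $\apex(j')$ through $t(Q)$ to $\apex(j)$. The interval of $g(Q)$ starts at $t(Q)$ and does not contain the interval of $j$. It is therefore covered by $j'$ and $j$ together. Hence replacing $g(Q)$ by $j'$ gives another cover of $Q$. By the choice of $O_Q$, the apex of $g(Q)$ is no higher than that of $j'$. It is also an ancestor of $t(Q)$, so it lies on $P_{j'}$.

{\bf Fact 3:} \emph{Let $j$ and $j'$ belong to groups $\Gamma$ and $\Gamma'$ of the same tree. If $P_j\cap P_{j'}\ne\emptyset$ and $\apex(j')$ is an ancestor of $\apex(j)$, then $\Gamma'$ is an ancestor of $\Gamma$.} We use induction on the depth of $\Gamma$. Let $Q$ be the home of $j$. If $Q$ is also the home of $j'$, then $\Gamma=\Gamma'$ by Fact 1. Otherwise $\apex(j')$ is a proper ancestor of $t(Q)$. Then $\Gamma$ is not the root, since all apexes in a tree are descendants of the top of its root's home. So $\Gamma=N_Q$ and $g(Q)$ exists. By Fact 2, the induction hypothesis applies to $g(Q)$ and $j'$. Thus $\Gamma'$ is an ancestor of the parent of $\Gamma$.

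Now fix $r\in\{0,\ldots,k-1\}$. Detach from its parent every non-root group whose depth is congruent to $r$ modulo $k$. Merge each remaining subtree into one part.

Consider a vertex $v$ and a part. The apexes of the paths through $v$ are all ancestors of $v$. By Fact 3, the groups of this part with a member through $v$ have distinct depths. So there are at most $k$ of them. The members of $N_Q$ through $v$ all contain the lowest ancestor of $v$ in $Q$, so there are at most two of those. Thus every part is $2k$-thin.

The set $O_Q$ lies in one part unless $N_Q$ was detached from its parent. For each leg, this happens for at most one value of $r$. Averaging over $r$ gives the bound on the weight.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix $\epsilon>0$. For every RLC network, every list of current and voltage sources as in Section~\ref{sec:problem}, and all non-negative costs, Algorithm~\ref{alg:main} runs in polynomial time and returns a feasible set of cost at most $(5/2+\epsilon)p^\star$. If the network has no capacitor cutset and no inductor cutset, the cost is at most $(3/2+\epsilon)p^\star$.
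\end{theorem}
\begin{proof}
The output is feasible by Corollary~\ref{cor:rlc}. Each step takes polynomial time by Lemmas~\ref{lem:span} and~\ref{lem:move}. Since $p(\Q)\geqslant\frac23\Phi(\Q)$, every move multiplies $\Phi$ by at most $1-2/(3kM)$. A positive value of $\Phi$ is at least one, and no move is made when $\Phi=0$. So the number of moves is polynomial.

Apply Lemma~\ref{lem:decomp} to the final configuration and a cover of cost $c^\star$. The gains of the parts sum to at least
\[
\Big(1-\frac1k\Big)p(\Q)-\frac32c^\star .
\]
There are at most $M$ parts. By the stopping rule, their gains sum to at most $p(\Q)/k$. Therefore
\[
p(W_2)=p(\Q)\leqslant\frac{3k}{2(k-2)}\,c^\star\leqslant\Big(\frac32+\epsilon\Big)c^\star .
\]
An optimal set $W^\star$ satisfies (i)--(iv). Hence $p(W_1)\leqslant p^\star$ and $c^\star\leqslant p^\star$. This gives the first bound.

If there are no cutsets of either kind, then (i) and (ii) always hold. Let $W'$ consist of the voltage sources of $W^\star$ in blocks that contain a capacitor loop or an inductor loop. Then $W'$ satisfies (iii), so $p(W_1)\leqslant p(W')$. The set $W_1$ covers all these blocks, so $W^\star\setminus W'$ covers $\mathcal R$. Thus $c^\star\leqslant p^\star-p(W')$, and the second bound follows.
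\end{proof}

\section{Special Cases}\label{sec:cases}
The hardness proof for circuits uses an arbitrary list of node pairs. In practice the restriction is often on single nodes. Suppose that a set $U\subseteq V$ of nodes is accessible, and that attaching a terminal at $v\in U$ costs $c(v)\geqslant0$. In the \emph{terminal model}, the candidate current sources are all pairs of distinct nodes $a,b\in U$, with cost $c(a)+c(b)$. The candidate voltage sources and their costs remain arbitrary. Taking $c\equiv1/2$ and unit costs for voltage sources minimizes the number of sources. We first choose the terminals and then pair them, as in connectivity augmentation \cite{ET76}, \cite{Fra92}.

Delete all capacitors from $G$, and call the node sets of the remaining components \emph{classes}. Let there be $\gamma+1$ classes. A list of $2r$ nodes, with repetitions allowed, is \emph{admissible} if $r\geqslant\gamma$ and the list is either empty or meets every class. A block $K$ \emph{separates} the list if the list has entries in two components of $\T-K$.

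\begin{lem}\label{lem:pair}
Every admissible list can be divided into pairs so that the pairs connect all classes, and their paths in $\T$ cover every block that separates the list. The pairs can be found in polynomial time.
\end{lem}
\begin{proof}
The empty list is trivial. Otherwise, view a pairing as a multigraph on the classes, with $r\geqslant\gamma$ edges. If it is disconnected, some edge $ab$ lies on a cycle, possibly a self-loop. Another component contains an edge $a'b'$. Replacing these two edges by $aa'$ and $bb'$ merges the two components. Thus we reach a connected pairing.

Suppose that $K$ separates the list but is not covered. Then two pairs $ab$ and $a'b'$ lie in different components of $\T-K$. Replace them either by $aa',bb'$ or by $ab',ba'$. In both cases the two new paths pass through $K$, so the total path length increases.

At least one of the two choices keeps the multigraph connected. To see this, delete the two old edges. Every remaining component contains one of their four ends, so the components partition these ends. A pairing of the ends fails to reconnect the multigraph exactly when this partition refines the pairing. If both new pairings fail, the partition consists of four singletons. Then the old pairing would also fail, which is a contradiction.

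The total path length is at most $r$ times the size of $\T$. So the process ends after polynomially many replacements.
\end{proof}

\begin{theorem}\label{th:terminal}
For RLC networks without inductor cutsets, Problem~\ref{prob:main} in the terminal model can be solved exactly in polynomial time.
\end{theorem}
\begin{proof}
Condition (ii) always holds. Weight each branch by its cheapest voltage source, with weight $\infty$ if it has none. A cheapest set satisfying (iii) is given by the branches outside maximum weight spanning forests of the capacitor subgraph and the inductor subgraph. This set covers all blocks containing capacitor or inductor loops. Voltage sources in these blocks have no other effect.

Call the other mixed blocks \emph{marked}. For a marked block $K$, let $\pi(K)$ be the cost of its cheapest voltage source, or $\infty$ if it has none. It remains to choose current sources that connect the classes. We pay for these sources, and we pay $\pi(K)$ for each marked block that they do not cover.

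The minimum of this cost equals the minimum of
\begin{equation}\label{eq:list}
\sum_{v\in L}c(v)+\sum_{\substack{K\text{ marked}\\ K\text{ does not separate }L}}\pi(K)
\end{equation}
over admissible lists $L$ of nodes of $U$. Indeed, the terminals of any solution form an admissible list, which is separated by every block that the current sources cover. Conversely, Lemma~\ref{lem:pair} turns a list into a solution of no greater cost, after we discard repeated pairs and pairs with equal ends. A source on a cycle of current sources is redundant. So lists of length at most $2|V|$ suffice.

The empty list is checked directly. Otherwise, try each node $\rho\in U$ as an entry of $L$, and root $\T$ at $\rho$. Let $D_K$ be the set of nodes below $K$. Then $K$ separates $L$ exactly when $L$ meets $D_K$. If $D_K$ contains a whole class, this always holds and we may ignore $K$. Otherwise, every class that meets $D_K$ also leaves it, and so contains the parent node of $K$. In that case $D_K$ lies within one class.

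Hence $V$, the classes, the remaining sets $D_K$ and the single nodes form a laminar family. Give each such $D_K$ the penalty $\pi(K)$, and give the classes and $\{\rho\}$ the penalty $\infty$. A penalty is paid when $L$ misses the set, and the penalties of coinciding sets are added. For each set of the family and each $s\leqslant2|V|$, compute the least cost of placing $s$ entries in the set, including the penalties within it. These tables are obtained from the smallest sets upward, by combining the children of a set one at a time. The best value for $V$ with $s$ even and $s\geqslant2\gamma$ minimizes \eqref{eq:list} among the lists containing $\rho$.
\end{proof}

Let $\mu$ be the sum of the cycle ranks of the capacitor subgraph and the inductor subgraph. Let $\tau$ be the least size of a node set that is separated by every marked block and, if $\gamma\geqslant1$, meets every class.

\begin{cor}\label{cor:formula}
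Suppose that an RLC network has no inductor cutset, and that sources may be placed between any two nodes and in series with any branch. Then the minimum number of sources is
\[
\mu+\max\{\gamma,\lceil\tau/2\rceil\}.
\]
\end{cor}
\begin{proof}
Condition (iii) takes $\mu$ voltage sources. A voltage source in a marked block can be replaced by a current source across the same branch. So we need a shortest admissible list that is separated by all marked blocks. Such a list of length $2r$ exists if and only if $r\geqslant\gamma$ and $2r\geqslant\tau$. Now apply Lemma~\ref{lem:pair}.
\end{proof}

Our last special case concerns failures. Call $W$ \emph{$f$-tolerant} if it stays feasible after the removal of any set of at most $f$ sources.

\begin{cor}\label{cor:fault}
Suppose that the capacitor subgraph and the inductor subgraph of an RLC network are planar, and that the full list is $f$-tolerant. Then a cheapest $f$-tolerant set can be approximated within a factor $6$ in polynomial time, for every $f$.
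\end{cor}
\begin{proof}
We satisfy the tolerant form of each condition in Corollary~\ref{cor:rlc} separately and take the union. Conditions (i) and (ii) each ask for an $(f+1)$-edge-connected spanning subgraph of a multigraph of current sources. Condition (iii) asks for $f+1$ sources on every cycle of two planar graphs. This is the same problem in their planar duals, with one dual edge for each candidate voltage source. The minimum cost version of this problem has a $2$-approximation \cite{KV94}. Current sources are charged in two of these instances and voltage sources in at most one. So (i)--(iii) cost at most four times the optimum.

For (iv), buy arms separately, each at most once and at the full cost of its source, so that every mixed block lies on $f+1$ bought arms. The optimum of this problem is at most twice the original optimum. The incidence matrix of vertices and vertical paths is a network matrix, and hence totally unimodular \cite{Sch86}. So linear programming solves this problem exactly. The arms of a source are disjoint, so every mixed block is covered by $f+1$ different sources.
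\end{proof}

\begin{rem}
The results also apply to sensor selection when $E_-=\emptyset$. Set $u=0$ and measure $B_W^T\beta$. The unobservable modes are the non-zero solutions of \eqref{eq:cases} and $B_W^Tw=0$, with $S$ replaced by $-S$. This change of sign does not affect (C1) or (C2). In a circuit, these measurements are voltages between pairs of nodes and currents in branches.
\end{rem}

\section{Conclusion}\label{sec:conclu}
We studied the source selection question of \cite{MCB17} with the component values as the unknown parameters. Feasibility reduces to spanning two matroids and meeting the dynamic blocks (Theorem~\ref{th:crit}). In an RLC network a two-terminal source meets blocks along a path of a tree. This gives a $(5/2+\epsilon)$-approximation for arbitrary lists and costs (Theorem~\ref{th:main}), while no polynomial time approximation scheme exists unless $P=NP$ (Theorem~\ref{th:hard}). The problem is solved exactly when each input stays within one block (Theorem~\ref{th:exact}), and in the terminal model when there is no inductor cutset (Theorem~\ref{th:terminal}). We have not determined the best constant for general lists, nor the complexity of the terminal model in the presence of inductor cutsets.

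\end{document}
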